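# Multiplicative Weights for Inspection Games: A Short Proof by Scaling and Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the zero-sum inspection game of Bahamondes and Dahan, in which an attacker targets at most $r$ of $m$ components. Given $\alpha$-approximate best responses for the defender, their multiplicative weights algorithm finds an equilibrium up to a factor $\alpha$ and an additive error $\varepsilon$ in $\lceil 4r^2\max\{\ln(m/r),1\}/\varepsilon^2\rceil$ iterations. Each iteration computes a relative entropy projection. We give a short elementary proof of this theorem, for the same algorithm and with the same constants. The inequality $\ln a\le a-1$ replaces the generalized Pythagorean inequality on which the usual analysis rests. The proof also shows that the projection can be omitted: the guarantee is unchanged if one scales the weights down to the budget and truncates them at one. Finally, we obtain the closed form of the projection, and the correctness of the linear-time algorithm for it, from a single monotone function.

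*Subject classifications:* Games/group decisions: noncooperative; Analysis of algorithms.

## 1. Introduction

### 1.1. Motivation

An operator who guards a large system with a few imperfect detectors must randomize their positions. When the adversary can strike several components at once, both players have exponentially many actions, and equilibria become hard to compute directly.

Bahamondes and Dahan [2] address this difficulty by running the Multiplicative Weights Update (MWU) algorithm on the attacker's marginal probabilities. After each update, they restore feasibility by a projection in unnormalized relative entropy. Their main algorithmic result consists of an approximation guarantee [2, Theorem 3], supported by a closed form for the projection [2, Theorem 4] and a linear-time algorithm for computing it [2, Theorem 5].

The proofs of these statements use nine auxiliary lemmas. They involve the generalized Pythagorean inequality, a maximization of relative entropy over the vertices of a polytope, strong Lagrangian duality, an exchange argument, and four loop invariants. This leads us to the following question: *Which property of the projection does the equilibrium guarantee need, and how directly can that property be proved?*

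### 1.2. Contributions

The needed property compares two losses. When a weight vector is scaled down, no further than to the budget, and then truncated at one, its logarithms decrease and so does its total mass. We show that the decrease of the logarithms, weighted by any marginal attack strategy, is at most the decrease of the mass (Lemma 2). The proof applies $\ln a\le a-1$ to each coordinate and uses no optimality condition.

Summing this inequality over the iterations proves [2, Theorem 3] at full strength (Theorem 1). As in [2], we assume that $\alpha$-approximate best responses are available. The projection enters only through the fact that it is such a scaling and truncation, which we verify directly (Lemma 1).

Since the argument does not need the optimal scaling factor, it also covers an explicit update (Corollary 1). Approximate equilibria can thus be computed with the same number of best responses and linear work per update, without solving any projection problem. The entire proof of this fact is Lemma 2 and one telescoping sum.

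For completeness, we also prove [2, Theorems 4 and 5] (Theorems 2 and 3). The closed form and the search algorithm both evaluate the monotone function that defines the scaling factor, so each needs only a short argument.

We use no lemma of [2]. Beyond one-variable calculus, we use only the minimax theorem, to define the value of the game, and linear-time selection, for the running time in Theorem 3. We do not revisit the column generation and best response results of [2].

## 2. Literature Review

Freund and Schapire [8] solved zero-sum games by playing MWU against best responses and averaging. Krause et al. [13] allowed approximate best responses in sensing games. The last step of our proof of Theorem 1 is their argument.

MWU on the marginals of a random subset was developed by Warmuth and Kuzmin [16] and Koolen et al. [12]. The shortest earlier analysis that we know of follows Herbster and Warmuth [11]: it tracks the relative entropy to a fixed comparator and handles the projection by the generalized Pythagorean inequality of Bregman [5]. Arora et al. [1] present this analysis, and [2] adapts their version. Bregman projections remain the standard device in recent work on subsets and matroids (Cesa-Bianchi and Papini [7], Fu et al. [9]).

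A self-contained proof along those lines shows that the minimizer is positive, writes its first-order optimality condition, and applies the three-point identity for relative entropy. It must then explain how to compute the minimizer. We keep the telescoping sum and the estimate $\exp(a)\le 1+a+a^2$ from this analysis, and replace the other steps.

Our two lemmas have close relatives. Barak et al. [3] showed that the projection onto measures of at least a given density is a capped scaling by the smallest feasible factor. Lemma 1 is the counterpart for an upper bound on the mass. Its proof retains the coordinatewise minimization of [2], but fixes the multiplier in advance, so that no duality theorem is needed.

For the exact projection, the statement of Lemma 2 is a known consequence of the Pythagorean inequality. The idea that normalizing one family of constraints at a time already makes progress appears in Bregman [5] and in Helmbold and Warmuth [10]. Splitting a bound into a common charge and individual charges is in the spirit of the primal-dual analysis of Buchbinder et al. [6]. Our contribution is the scalar proof of Lemma 2, which treats a whole interval of scaling factors at once, together with its consequence for the inspection game. Finally, median search for relative entropy projections goes back to [11]. We analyze the version in [2].

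**Outline.** Section 3 recalls the game, and Section 4 introduces truncations. Section 5 states the equilibrium guarantee and the results on the exact projection. Section 6 concludes. All proofs are in the appendix.

## 3. Model Description

A system has a set $\mathcal E$ of $m$ components and a finite set $\mathcal V$ of locations. A detector at $v\in\mathcal V$ monitors a set $\mathcal C_v\subseteq\mathcal E$ and detects each attack there independently with probability $p_v$. The defender chooses a set $S$ from $\mathcal D:=\{S\subseteq\mathcal V:|S|\le r_{\mathrm D}\}$. The attacker chooses at most $r$ components, where $r\in\{1,\dots,m\}$ is the budget denoted $r_{\mathrm A}$ in [2]. An attack on $e$ escapes detection with probability

$$u(S,e):=\prod_{v\in S:\,e\in\mathcal C_v}(1-p_v).$$

Our proofs use only that $u(S,e)\in[0,1]$.

For $y\in\mathbb R_{\ge0}^{\mathcal E}$ and $F\subseteq\mathcal E$, we write $y(F):=\sum_{e\in F}y_e$ and call $\|y\|:=y(\mathcal E)$ the *mass* of $y$. Let $\Delta$ be the set of probability distributions on $\mathcal D$, and let

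$$\Theta:=\{\rho\in[0,1]^{\mathcal E}:\|\rho\|\le r\}.$$

The marginal probabilities of any randomized attack lie in $\Theta$. Conversely, every $\rho\in\Theta$ is realized by systematic sampling (Madow [14]): lay half-open intervals of lengths $\rho_e$ end to end in $[0,r)$, draw $\xi$ uniformly from $[0,1)$, and attack the components whose intervals meet $\xi+\mathbb Z$.

The defender minimizes, and the attacker maximizes, the expected number of undetected attacks

$$U(\sigma,\rho):=\sum_{S\in\mathcal D}\sum_{e\in\mathcal E}\sigma_S\,\rho_e\,u(S,e)\in[0,r],\qquad(\sigma,\rho)\in\Delta\times\Theta.$$

We write $U(S,\rho)$ when $\sigma$ is the point mass $\mathbf 1_S$. By the minimax theorem (von Neumann [15]), there is an *equilibrium* $(\sigma^*,\rho^*)$, that is, a pair satisfying

$$U(\sigma^*,\rho)\le U^*\le U(\sigma,\rho^*)\qquad\forall\,(\sigma,\rho)\in\Delta\times\Theta,$$

where $U^*:=U(\sigma^*,\rho^*)$ is the *value of the game*. For $\alpha\ge1$, a set $S\in\mathcal D$ is an *$\alpha$-approximate best response* to $\rho$ if $U(S,\rho)\le\alpha\min_{S'\in\mathcal D}U(S',\rho)$.

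## 4. Preliminaries

Fix $y\in\mathbb R_{>0}^{\mathcal E}$. Its *projection* is the minimizer over $\rho\in\Theta$ of the unnormalized relative entropy

$$\mathrm D(\rho\,\|\,y):=\sum_{e\in\mathcal E}\Big(\rho_e\ln\frac{\rho_e}{y_e}+y_e-\rho_e\Big),\qquad\text{where }0\ln0:=0.$$

For $\theta>0$, the *truncation of $y$ with threshold $\theta$* is the vector with entries $\min\{y_e/\theta,1\}$. Its mass

$$\varphi(\theta):=\sum_{e\in\mathcal E}\min\{y_e/\theta,1\}$$

is continuous and nonincreasing in $\theta$. We single out two thresholds:

$$\bar\theta:=\max\{1,\|y\|/r\},\qquad\theta^*:=\min\{\theta\ge1:\varphi(\theta)\le r\}.$$

Since $\varphi(\bar\theta)\le\|y\|/\bar\theta\le r$, the minimum exists and $1\le\theta^*\le\bar\theta$. By continuity,

$$\theta^*=1\quad\text{or}\quad\varphi(\theta^*)=r.\tag{1}$$

We call a truncation *admissible* if its threshold lies in $[\theta^*,\bar\theta]$. Admissible truncations are positive and belong to $\Theta$. The left endpoint of the interval gives the projection.

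**Lemma 1.** *For every $y\in\mathbb R_{>0}^{\mathcal E}$, the truncation with threshold $\theta^*$ is the unique minimizer of $\mathrm D(\cdot\,\|\,y)$ over $\Theta$.*

The endpoints can differ. For $r=2$ and $y=(4,1,1)$, the threshold $\theta^*=2$ gives $(1,\frac12,\frac12)$, whereas $\bar\theta=3$ gives $(1,\frac13,\frac13)$. The next lemma applies to both.

**Lemma 2.** *Let $x$ be an admissible truncation of $y\in\mathbb R_{>0}^{\mathcal E}$. Then*

$$\sum_{e\in\mathcal E}\rho_e\ln\frac{y_e}{x_e}\le\|y\|-\|x\|\qquad\forall\,\rho\in\Theta.$$

Each of the two constraints defining $\Theta$ pays for one operation. Scaling lowers every logarithm by at most $\theta-1$ and removes mass at least $r(\theta-1)$, which suffices because $\|\rho\|\le r$. Truncating an entry at one lowers its logarithm by at most the mass cut off, which suffices because $\rho_e\le1$.

## 5. Approximate Solution Method

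### 5.1. Multiplicative Weights Update with Truncation

We analyze the following algorithm.

> **Algorithm 1: MWU with Admissible Truncations**
>
> **Parameters:** $\tau\in\mathbb Z_{>0}$ and $\eta>0$.
>
> 1. Set $\rho^{(1)}_e\gets r/m$ for all $e\in\mathcal E$.
> 2. For $t=1,\dots,\tau$:
>    - (a) Let $S^{(t)}$ be an $\alpha$-approximate best response to $\rho^{(t)}$.
>    - (b) Set $y^{(t)}_e\gets\rho^{(t)}_e\exp(\eta\,u(S^{(t)},e))$ for all $e\in\mathcal E$.
>    - (c) Let $\rho^{(t+1)}$ be any admissible truncation of $y^{(t)}$.
> 3. Return $\widehat\sigma:=\frac1\tau\sum_{t=1}^\tau\mathbf 1_{S^{(t)}}$ and $\widehat\rho:=\frac1\tau\sum_{t=1}^\tau\rho^{(t)}$.

By Lemma 1, always choosing $\theta^*$ in step (c) gives exactly [2, Algorithm 3]. The following theorem therefore contains [2, Theorem 3], whose conclusions are (3)–(5).

**Theorem 1.** *Let $\alpha\ge1$, $\varepsilon>0$, and $L:=\max\{\ln(m/r),1\}$. Run Algorithm 1 with $\alpha$-approximate best responses, $\tau\ge4r^2L/\varepsilon^2$, and $\eta=\sqrt{L/\tau}$. Then $(\widehat\sigma,\widehat\rho)\in\Delta\times\Theta$, and for all $(\sigma,\rho)\in\Delta\times\Theta$,*

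$$U(\widehat\sigma,\rho)\le\alpha\,U(\sigma,\widehat\rho)+\varepsilon.\tag{2}$$

*In particular, unilateral deviations satisfy*

$$\frac1\alpha\big(U(\widehat\sigma,\rho)-\varepsilon\big)\le U(\widehat\sigma,\widehat\rho)\le\alpha\,U(\sigma,\widehat\rho)+\varepsilon,\tag{3}$$

*and the worst-case payoffs satisfy*

$$U^*\le\max_{\rho\in\Theta}U(\widehat\sigma,\rho)\le\alpha\,U^*+\varepsilon,\tag{4}$$

$$\frac1\alpha(U^*-\varepsilon)\le\min_{\sigma\in\Delta}U(\sigma,\widehat\rho)\le U^*.\tag{5}$$

Choosing the other endpoint $\bar\theta$ removes the projection from the algorithm.

**Corollary 1.** *Under the hypotheses of Theorem 1, the guarantees (2)–(5) hold when step (c) is*

$$\rho^{(t+1)}_e\gets\min\Big\{1,\ y^{(t)}_e,\ \frac{r\,y^{(t)}_e}{\|y^{(t)}\|}\Big\}\qquad\forall\,e\in\mathcal E.$$

This step takes $O(m)$ arithmetic operations and comparisons, with no sorting or selection. It may leave part of the budget unused, as in the example of Section 4. That is permitted because $\Theta$ only bounds the mass from above.

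### 5.2. The Exact Projection

When the projection itself is wanted, it remains to locate $\theta^*$ among the entries of $y$. Doing so in sorted order gives [2, Theorem 4].

**Theorem 2.** *Let $y\in\mathbb R_{>0}^{\mathcal E}$. Its projection has entries $\min\{\mu y_e,1\}$, where $\mu=1$ if $\sum_e\min\{y_e,1\}\le r$. Otherwise, take any ordering $y_{e_1}\ge\dots\ge y_{e_m}$ and put $y_{e_0}:=+\infty$. Then*

$$\mu=\frac{r-k^*}{\sum_{j>k^*}y_{e_j}},\qquad\text{where }k^*:=\max\Big\{k\in\{0,\dots,r\}:k+\frac1{y_{e_k}}\sum_{j>k}y_{e_j}\le r\Big\}.$$

Sorting can be avoided by the following procedure, which is [2, Algorithm 4].

> **Algorithm 2: Projection by Median Search**
>
> **Input:** $y\in\mathbb R_{>0}^{\mathcal E}$ and the budget $r$.
>
> 1. If $\sum_e\min\{y_e,1\}\le r$, return $(\min\{y_e,1\})_{e\in\mathcal E}$.
> 2. Set $F\gets\mathcal E$, $k\gets0$, and $s\gets0$.
> 3. While $F\ne\emptyset$:
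>    - (a) Let $a$ be the $\lceil|F|/2\rceil$-th largest entry of $(y_e)_{e\in F}$. Split $F$ into $F_{\rm high}$, $F_{\rm eq}$, $F_{\rm low}$ according to whether $y_e>a$, $y_e=a$, or $y_e<a$.
>    - (b) Test whether $k+|F_{\rm high}|+|F_{\rm eq}|+(y(F_{\rm low})+s)/a\le r$.
>    - (c) If so, set $k\gets k+|F_{\rm high}|+|F_{\rm eq}|$ and $F\gets F_{\rm low}$.
>    - (d) If not, set $s\gets s+y(F_{\rm eq})+y(F_{\rm low})$ and $F\gets F_{\rm high}$.
> 4. Set $\mu\gets(r-k)/s$ and return $(\min\{\mu y_e,1\})_{e\in\mathcal E}$.

The expression defining $k^*$ is $\varphi(y_{e_k})$, and the expression tested in step (b) is $\varphi(a)$. Both procedures therefore just compare an entry of $y$ with $\theta^*$. This gives [2, Theorem 5].

**Theorem 3.** *For every $y\in\mathbb R_{>0}^{\mathcal E}$, Algorithm 2 returns the projection of $y$. It can be implemented with $O(m)$ arithmetic operations and comparisons.*

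## 6. Conclusion

We derived the MWU guarantee of Bahamondes and Dahan from one inequality between lost logarithmic weight and lost mass. The inequality holds for an interval of thresholds. One endpoint gives their projection, and the other gives an explicit update with the same guarantee.

Because the proof uses only $u(S,e)\in[0,1]$, it applies to any finite zero-sum game in which the maximizer selects at most $r$ items with additive payoffs in $[0,1]$ and the minimizer has approximate best responses. We have not compared the two updates numerically. Doing so on the gas networks of [2] would be a natural next step.

## Proofs of Statements

### Proof of Lemma 1

Let $x\in\Theta$ be the truncation with threshold $\theta^*$. Write

$$\mathrm D(\rho\,\|\,y)=\sum_{e\in\mathcal E}\Big(\rho_e\ln\frac{\theta^*\rho_e}{y_e}-\rho_e\Big)-\|\rho\|\ln\theta^*+\|y\|.$$

The $e$-th summand is continuous on $[0,1]$ and has derivative $\ln(\theta^*\rho_e/y_e)$ for $\rho_e>0$. Its unique minimizer on $[0,1]$ is therefore $\min\{y_e/\theta^*,1\}=x_e$. The vector $x$ also minimizes $-\|\rho\|\ln\theta^*$ over $\Theta$, because by (1) either $\ln\theta^*=0$, or $\ln\theta^*>0$ and $\|x\|=r$. ∎

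### Proof of Lemma 2

Let $\theta$ be the threshold and let $q:=y/\theta$, so that $x_e=\min\{q_e,1\}$. By $\ln a\le a-1$,

$$\ln\frac{y_e}{x_e}=\ln\theta+\ln\max\{q_e,1\}\le(\theta-1)+(q_e-x_e).$$

Both terms on the right are nonnegative. Using $\|\rho\|\le r$ for the first and $\rho_e\le1$ for the second, we get

$$\sum_{e\in\mathcal E}\rho_e\ln\frac{y_e}{x_e}\le r(\theta-1)+\|q\|-\|x\|.$$

Since $1\le\theta\le\bar\theta$, either $\theta=1$ or $r\le\|q\|$. In both cases $r(\theta-1)\le\|q\|(\theta-1)=\|y\|-\|q\|$. ∎

### Proof of Theorem 1

All iterates $\rho^{(t)}$ are positive and lie in $\Theta$, so $(\widehat\sigma,\widehat\rho)\in\Delta\times\Theta$. The parameters satisfy $L/(\eta\tau)=\eta$ and $2\eta r\le\varepsilon$. If $\eta>1$, then $\varepsilon>r$, and (2) holds because $0\le U\le r$. To prove (2), we may thus assume $\eta\le1$.

Fix $(\sigma,\rho)\in\Delta\times\Theta$. Since $\exp(a)\le1+a+a^2$ on $[0,1]$,

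$$\|y^{(t)}\|\le\|\rho^{(t)}\|+\eta\,U(S^{(t)},\rho^{(t)})+\eta^2r.$$

Combining step (b), Lemma 2, and this bound gives

$$
\begin{aligned}
\eta\,U(S^{(t)},\rho)&=\sum_{e}\rho_e\ln\frac{y^{(t)}_e}{\rho^{(t+1)}_e}+\sum_e\rho_e\ln\frac{\rho^{(t+1)}_e}{\rho^{(t)}_e}\\
&\le\eta\,U(S^{(t)},\rho^{(t)})+\eta^2r+\Big[\|\rho^{(t)}\|-\|\rho^{(t+1)}\|+\sum_e\rho_e\ln\frac{\rho^{(t+1)}_e}{\rho^{(t)}_e}\Big].
\end{aligned}\tag{6}
$$

Let $w:=\rho^{(\tau+1)}$. Over $t=1,\dots,\tau$, the brackets telescope to

$$r-\|w\|+\sum_e\rho_e\Big(\ln\frac mr+\ln w_e\Big)\le r-\|w\|+\sum_e\rho_e(L-1+w_e)\le rL.$$

Here we used $\ln w_e\le w_e-1$, and then $(L-1)\|\rho\|\le(L-1)r$ and $\sum_e\rho_ew_e\le\|w\|$.

By step (a), $U(S^{(t)},\rho^{(t)})\le\alpha\,U(\sigma,\rho^{(t)})$. Summing (6) over $t$ and dividing by $\eta\tau$ therefore yields

$$U(\widehat\sigma,\rho)\le\alpha\,U(\sigma,\widehat\rho)+\eta r+\frac{rL}{\eta\tau}=\alpha\,U(\sigma,\widehat\rho)+2\eta r,$$

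which proves (2).

Taking $\sigma=\widehat\sigma$ in (2) gives the left half of (3), and taking $\rho=\widehat\rho$ gives the right half. Finally, let $M:=\max_\rho U(\widehat\sigma,\rho)$ and $N:=\min_\sigma U(\sigma,\widehat\rho)$. The equilibrium inequalities and (2) give

$$N\le U(\sigma^*,\widehat\rho)\le U^*\le U(\widehat\sigma,\rho^*)\le M\le\alpha N+\varepsilon,$$

and (4) and (5) follow. ∎

### Proof of Corollary 1

Since $1/\bar\theta=\min\{1,r/\|y^{(t)}\|\}$, the stated update is the truncation with threshold $\bar\theta$, which is admissible. ∎

### Proof of Theorem 2

By Lemma 1, it suffices to show that $\mu=1/\theta^*$. If $\varphi(1)\le r$, then $\theta^*=1$ and we are done.

Suppose that $\varphi(1)>r$. Then $\theta^*>1$, and the monotonicity of $\varphi$ gives, for every $a>0$,

$$\varphi(a)\le r\iff a\ge\theta^*.\tag{7}$$

Let $H:=\{e:y_e\ge\theta^*\}$. By (1), $r=\varphi(\theta^*)=|H|+y(\mathcal E\setminus H)/\theta^*$. Hence $|H|\le r<\varphi(1)\le m$, so $\mathcal E\setminus H$ is nonempty and

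$$\frac1{\theta^*}=\frac{r-|H|}{y(\mathcal E\setminus H)}.\tag{8}$$

For $k\ge1$, the expression in the definition of $k^*$ equals $\varphi(y_{e_k})$. By (7), it is at most $r$ exactly when $k\le|H|$. The index $k=0$ always qualifies. Thus $k^*=|H|$ and $H=\{e_1,\dots,e_{k^*}\}$, so (8) is the claimed formula. ∎

### Proof of Theorem 3

If $\varphi(1)\le r$, step 1 is correct by Lemma 1. Otherwise, let $H$ be as in the preceding proof. Let $A$ and $B$ be the sets of components removed from $F$ so far by steps (c) and (d), respectively. By construction, $k=|A|$ and $s=y(B)$. Moreover, the entries indexed by $A$ are larger, and those indexed by $B$ are smaller, than every entry still indexed by $F$.

The quantity tested in step (b) is therefore $\varphi(a)$. By (7), step (c) removes only entries $y_e\ge a\ge\theta^*$, and step (d) removes only entries $y_e\le a<\theta^*$. When $F$ is empty, we thus have $A=H$ and $B=\mathcal E\setminus H$. Then $\mu=1/\theta^*$ by (8), and the output is the projection by Lemma 1.

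An element of any prescribed rank in a list of $n$ numbers can be found deterministically in $O(n)$ steps (Blum et al. [4]). Each pass of the loop therefore costs $O(|F|)$, and it leaves at most $|F|/2$ components. The total cost is $O(m+m/2+m/4+\cdots)=O(m)$. ∎
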